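# Optimal Gaussian Comparison from Cumulative Covariances for High-Dimensional Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the cumulative covariances of a Gaussian random walk pin down the law of its path. The question arises in the conditional independence test of Wieck-Sosa, Haddad, and Ramdas [WHR24], whose critical values are simulated from estimated cumulative covariances and then corrected by an offset. Consider two walks with $n$ steps in $\mathbb R^d$ and total variance at most $V$, whose cumulative covariances differ by at most $\delta$ in trace norm. The known bound on their squared coupling distance is of order $\sqrt{V\delta}\log n$ at best. We replace it by $V^{1/3}\delta^{2/3}$ and show that this is the optimal dimension-free rate. For the largest mean squared error along the path, the exact worst-case order is $\delta\min\{\sqrt d,\sqrt n,(V/\delta)^{1/3}\}$. Thus a bound linear in $\delta$, which holds at a single time and in one dimension, is false in general. We recover it up to logarithms when one of the walks has well-conditioned covariances. These results give necessary and sufficient rates for the offset, over the class of test statistics considered in [WHR24].

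# 1 Introduction

With one realization of a non-stationary time series, the covariance matrix at a given time is hard to estimate. The sum of the covariance matrices up to that time is much easier to estimate. The bootstrap procedures of Zhou [Zho13] and Mies and Steland [MS23] exploit this. They simulate a Gaussian random walk whose individual covariances may all be wrong, but whose *cumulative* covariances are nearly right.

Wieck-Sosa, Haddad, and Ramdas [WHR24] use this idea to extend the generalized covariance measure of Shah and Peters [SP20] to high-dimensional non-stationary time series. They allow any test statistic that is Lipschitz in the path of partial sums, and they add an offset to the simulated critical value to absorb the estimation error. The size of the offset is governed by their Lemma E.4, a version of Proposition 4.2 of [MS23]. It couples two Gaussian random walks $S,S'$ so that

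$$\mathbb E\max_{k\le n}|S_k-S_k'|^2\le C\log(n)\big[\sqrt{n\rho\delta}+\rho\big].\tag{1}$$

Here $\rho$ bounds the trace of the covariance of each step of $S$, and $\delta$ is the largest trace norm distance between the cumulative covariances. To our knowledge, (1) is the best general multivariate bound available, and its optimality has not been studied.

One might expect the right side of (1) to be replaceable by $\delta$, up to logarithms. At a single time this follows from the Powers–Størmer inequality [PS70]. In one dimension it follows by running one Brownian motion on two clocks. We show that neither this guess nor (1) gives the right exponent of $\delta$, which is $2/3$.

**Our contributions and paper outline.** In the rest of Section 1, we fix the notation and state the problem. In Section 2, we give matching upper and lower bounds, and a stronger bound for well-conditioned covariances. In Section 3, we deduce how large the offset must be. In Section 4, we state what remains open. Section A reviews related work and the origins of our techniques. Sections B to F contain the proofs, and Section G contains auxiliary lemmas.

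## 1.1 Setting and notation

Write $[n]=\{1,\dots,n\}$ and let $|\cdot|$ be the Euclidean norm. A *path* is an element $x=(x_k)_{k\in[n]}$ of $(\mathbb R^d)^n$. We set $x_0=0$ and $\|x\|_{\sup}=\max_k|x_k|$. The trace, Frobenius, and operator norms are $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$. The identity is ${\rm Id}$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive universal constants.

Let $\Sigma_t,\Sigma_t'$, $t\in[n]$, be positive semidefinite $d\times d$ matrices. Let $S$ and $S'$ be random walks with independent steps distributed as $\mathcal N(0,\Sigma_t)$ and $\mathcal N(0,\Sigma_t')$, respectively. Define

$$Q_k=\sum_{t\le k}\Sigma_t,\qquad Q_k'=\sum_{t\le k}\Sigma_t',\qquad D_k=Q_k-Q_k'.$$

Throughout, $V$ and $\delta$ are positive numbers such that

$$\operatorname{tr}Q_n\le V,\qquad \operatorname{tr}Q_n'\le V,\qquad \max_{k\in[n]}\|D_k\|_{\rm tr}\le\delta.\tag{2}$$

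Singular covariances are allowed. This matters because each step of the bootstrap walk in [WHR24] has a covariance of rank at most one.

## 1.2 The comparison problem

We compare the two walks through

$$\mathsf W^2=\inf\mathbb E\max_{k\in[n]}|S_k-S_k'|^2,\qquad \mathsf w^2=\inf\max_{k\in[n]}\mathbb E|S_k-S_k'|^2.$$

Both infima are over all couplings of the entire paths. By Lemma G.2,

$$\mathsf w^2\le\mathsf W^2\le4\log(2n)\,\mathsf w^2.\tag{3}$$

We ask how large these distances can be under (2).

# 2 The Comparison Inequalities

Subsection 2.1 gives the upper bounds and Subsection 2.2 shows that they are optimal. Subsection 2.3 treats well-conditioned covariances.

## 2.1 Upper bounds

Our first result involves neither the dimension nor a logarithm.

**Theorem 2.1.** *Under (2),*

$$\mathsf W^2\le C\min\big\{V^{1/3}\delta^{2/3},\ \sqrt n\,\delta\big\}.$$

In the setting of (1) we may take $V=n\rho+\delta$. For $\delta\le n\rho$, the theorem therefore improves (1) by a factor of order at least $(n\rho/\delta)^{1/6}\log n$. The proof transports one law to the other after adding bounded noise and erasing small local fluctuations of the path.

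Our second result does not involve the length or the total variance of the walks. It also requires accuracy only in the weaker Frobenius norm.

**Theorem 2.2.** *There is a jointly Gaussian coupling of $S$ and $S'$ such that*

$$\max_{k\in[n]}\mathbb E|S_k-S_k'|^2\le34\sqrt d\,\max_{k\in[n]}\|D_k\|_F.$$

*In particular, $\mathsf w^2\le34\sqrt d\,\delta$ under (2).*

For $n=1$ the best constant in the first inequality is $\sqrt d$, by Lemma G.1 and the example $Q_1={\rm Id}$, $Q_1'=0$. So in the Frobenius norm, coupling at all times simultaneously costs only a constant factor in the worst case.

## 2.2 Optimality

In the trace norm the situation is different. A single time costs at most $\delta$, but the factor $\sqrt d$ returns for the whole path. For $0<\delta\le V$, define

$$N=\min\big\{d,\ n,\ (V/\delta)^{2/3}\big\}.$$

**Theorem 2.3.** *For all $d,n\ge1$ and $0<\delta\le V$, there are covariances satisfying (2) for which $\mathsf w^2\ge\delta\sqrt N/20$.*

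*If $N\ge3$ and $m=\lfloor N/3\rfloor$, then for these covariances there is a seminorm $\Phi\le\|\cdot\|_{\sup}$ such that*

$$\Phi(S')=0\ \text{almost surely},\qquad \Phi(S)^2\sim\frac{\delta}{8\sqrt m}\,\chi^2_m.$$

The covariances of $S'$ in this example are those of $S$ with neighboring pairs swapped. Each swap changes the sign of a correlation between a short excursion of the path and one coordinate of its endpoint. Each $Q_k$ is affected by at most one swap, while the law of the path records all $m$ of them.

Combining Theorems 2.1 to 2.3 with (3) answers the question of Subsection 1.2.

**Corollary 2.4.** *For all $d,n\ge1$ and $0<\delta\le V$, the supremum over covariances satisfying (2) obeys*

$$c\,\delta\sqrt N\le\sup\mathsf w^2\le C\,\delta\sqrt N.$$

*The same bounds hold for $\sup\mathsf W^2$ whenever $d\ge\min\{n,(V/\delta)^{2/3}\}$. For smaller $d$, they hold for $\sup\mathsf W^2$ with an additional factor $\log(2n)$ on the right.*

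The last logarithm cannot be deleted in general. Take $d=1$, $n$ even, $(\Sigma_t)=(\delta,0,\delta,0,\dots)$, and $(\Sigma_t')=(0,\delta,0,\delta,\dots)$. Since $S'$ does not move at odd times, every coupling satisfies

$$2\|S-S'\|_{\sup}\ge\max_{t\text{ odd}}|S_t-S_{t-1}|.$$

Hence $\mathsf W^2\ge c\,\delta\log n$.

## 2.3 Well-conditioned covariances

The covariances in Theorem 2.3 are singular. A small perturbation makes them positive definite, but they remain ill-conditioned. Assumption 6 of [WHR24] excludes this by bounding the eigenvalues of the true covariances from above and below. Inequality (1) makes no use of that assumption. The next result shows that it restores the linear rate in every dimension.

**Theorem 2.5.** *Suppose that (2) holds and that each $\Sigma_t$ is positive definite with $\lambda_{\max}(\Sigma_t)\le\kappa\lambda_{\min}(\Sigma_t)$. Then, with no further condition on the matrices $\Sigma_t'$,*

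$$\mathsf w^2\le100\,\kappa^2\delta\log_2^2(2n),\qquad \mathsf W^2\le C\kappa^2\delta\log^3(2n).$$

# 3 Offsets for Conditional Independence Testing

Let $\hat S$ be the path of partial sums of $n$ observed vectors in dimension $d=d_n$. In [WHR24] these vectors are products of regression residuals, and our $n,d$ are their $T_n,M_n$. Let $\hat Q=(\hat Q_k)_{k\in[n]}$ be an estimated cumulative covariance with positive semidefinite increments. Consider a statistic $n^{-1/2}\Phi_n(\hat S)$, where

$$|\Phi_n(x)-\Phi_n(y)|\le\|x-y\|_{\sup}.\tag{4}$$

This is condition (5) of [WHR24].

For a Gaussian walk $S$ with cumulative covariance $Q$, let

$$a_\alpha(Q)=\inf\{a:\mathbb P(n^{-1/2}\Phi_n(S)>a)\le\alpha\}.$$

Given a level $\alpha\in(0,1)$ and offsets $\nu_n\in(0,\alpha)$ and $\tau_n>0$, the test rejects when

$$n^{-1/2}\Phi_n(\hat S)>a_{\alpha-\nu_n}(\hat Q)+\tau_n.\tag{5}$$

Let $\mathcal P_n$ be a collection of null distributions. As in [SP20], the symbols $o_{\mathcal P}$ and $O_{\mathcal P}$ denote stochastic orders that hold uniformly over $P\in\mathcal P_n$. The following assumption takes the Gaussian approximation and the covariance estimation rate as given, so that we can isolate the calibration step. Regression errors enter only through it.

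**Assumption 1.** *There are numbers $\Theta_n>0$ and $\epsilon_n\in(0,1]$ such that each $P\in\mathcal P_n$ has a cumulative covariance $Q_P$ with the following properties.*

1. *$\operatorname{tr}Q_{P,n}\le n\Theta_n^2$.*
2. *$\max_k\|\hat Q_k-Q_{P,k}\|_{\rm tr}=O_{\mathcal P}(n\Theta_n^2\epsilon_n)$.*
3. *The path $\hat S$ can be coupled with a Gaussian walk $S$ with cumulative covariance $Q_P$ so that $n^{-1/2}\|\hat S-S\|_{\sup}=o_{\mathcal P}(\tau_n)$.*

Let $\kappa_n\in[1,\infty]$ bound the condition numbers of the increments of $Q_P$ over $P\in\mathcal P_n$.

**Theorem 3.1.** *(a) Suppose that Assumption 1 and (4) hold, and that $\tau_n\sqrt{\nu_n}/\omega_n\to\infty$, where*

$$\omega_n=\Theta_n\min\Big\{\epsilon_n^{1/3},\ (d\wedge n)^{1/4}\epsilon_n^{1/2}\log^{1/2}(2n),\ \kappa_n\epsilon_n^{1/2}\log^{3/2}(2n)\Big\}.$$

*Then the test (5) satisfies $\limsup_{n}\sup_{P\in\mathcal P_n}\mathbb P_P(\text{reject})\le\alpha$.*

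*(b) Conversely, suppose that $d\to\infty$, $\epsilon_n\to0$, and*

$$\tau_n\le\tfrac15\,\Theta_n\min\big\{\epsilon_n^{1/3},\ (d\wedge n)^{1/4}\epsilon_n^{1/2}\big\}.$$

*Then there are centered independent Gaussian observations, a deterministic $\hat Q$, and seminorms $\Phi_n$ satisfying Assumption 1 and (4), for which the rejection probability tends to one for every choice of $\nu_n$.*

For comparison, (1) requires $\tau_n\sqrt{\nu_n}\gg\Theta_n\epsilon_n^{1/4}\log^{1/2}n$. To see the difference, consider the lag window estimator computed from the true error products. Theorem 4.1 of [MS23] gives $\epsilon_n=(d/n)^{1/3}$ for a window of order $(n/d)^{1/3}$, under four moments, a dependence exponent $\beta\ge3$, and bounded total variation. With the usual scaling $\Theta_n^2\asymp d$, and ignoring logarithms, the calibration step then requires the following.

| Comparison inequality | Lower limit for $\tau_n\sqrt{\nu_n}$, fixed $d$ | Range allowing vanishing offsets |
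|---|---|---|
| Inequality (1) | $n^{-1/12}$ | $d\ll n^{1/7}$ |
| Theorems 2.1 and 2.2 | $n^{-1/6}$ | $d\ll n^{2/11}$ |
| Theorem 2.5, bounded $\kappa_n$ | $n^{-1/6}$ | $d\ll n^{1/4}$ |

The last range matches the best range of the Gaussian approximation used in [WHR24].

# 4 Discussion and Future Work

We have found the worst-case order of $\mathsf w$ for all $d$, $n$, and $0<\delta\le V$, and the optimal dimension-free order of $\mathsf W$. Three questions remain.

First, when $d<\min\{n,(V/\delta)^{2/3}\}$, our bounds on $\sup\mathsf W^2$ differ by a logarithm. We do not know whether the necessary logarithmic term is added to $\sqrt d$ or multiplies it. Second, we have not optimized the powers of $\kappa$ and $\log n$ in Theorem 2.5. Third, Theorem 3.1(b) describes what trace norm accuracy alone can guarantee over the whole class (4). A particular estimator, or a particular statistic such as $\max_k|\hat S_k|$, may tolerate a smaller offset.

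# A Additional Discussions

## A.1 Literature review of Gaussian comparison

First, we discuss comparisons of paths. The closest result to ours is (1), due to Mies and Steland [MS23]. Mies [Mie24] sharpens their Gaussian approximation, which is a separate step from the comparison studied here. For univariate series, Bonnerjee, Karmakar, and Wu [BKW24] evaluate a Brownian motion at an estimated running variance. Such time changes are not generally available for vectors; see Monrad and Philipp [MP91] for the related obstruction to embedding vector martingales.

Second, we mention other Gaussian comparisons. Liu, Yang, and Zhou [LYZ25, Lemma 4.2] use the bounds $\|D\|_{\rm tr}\le\sqrt d\,\|D\|_F$ on the squared coupling distance for the terminal sum. Theorem 2.2 extends the Frobenius bound to paths, and Theorem 2.3 shows that the trace bound does not extend. Wu [Wu26] couples Gaussian arrays through the square roots of their full covariance matrices, which requires an estimate of the full matrix. Gunasingam and Wong [GW24] study couplings that respect both filtrations, whereas ours are unrestricted.

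Third, we credit the tools in our proofs. Section B uses the classical Gaussian interpolation formula. It bounds a Wasserstein distance by a velocity built from score functions, as in Otto and Villani [OV00] and Bonis [Bon20], and its thresholding map is in the spirit of Donoho and Johnstone [DJ94]. Section C uses a standard minimax reduction, the optimal linear map between Gaussians (see [BJL19]), a Kalman-type recursion, and a discrete form of Agmon's inequality. Section E adapts the dyadic scheme of Komlós, Major, and Tusnády [KMT75].

# B Proof of Theorem 2.1

We delete every time $t$ with $\Sigma_t=\Sigma_t'=0$, since neither path moves at such a time. Take $S$ and $S'$ independent, and set $S^\theta=\sqrt\theta\,S+\sqrt{1-\theta}\,S'$ for $\theta\in[0,1]$. Then

$$\frac{d}{d\theta}\operatorname{Cov}(S^\theta_j,S^\theta_k)=D_{j\wedge k}.$$

**Step 1 (Bounded Noise):** Let $u$ have density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, and let $s(u)=4u/(1-u^2)$. Direct integration gives $\mathbb Es(u)=0$ and $\mathbb Es(u)^2=10$. Integration by parts gives $\mathbb E[\varphi(u)s(u)]=\mathbb E\varphi'(u)$ for $\varphi\in C^1(\mathbb R)$.

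Let $u_{tj}$ be independent copies of $u$, independent of $S,S'$. Write the spectral decomposition $D_t=\sum_j\lambda_{tj}e_{tj}e_{tj}^\top$. For radii $r_t>0$ to be chosen, define

$$\xi_t=r_t\sum_j\sqrt{|\lambda_{tj}|/\delta}\;u_{tj}\,e_{tj},\qquad \zeta_t=\frac1{r_t}\sum_j\operatorname{sgn}(\lambda_{tj})\sqrt{\delta|\lambda_{tj}|}\;s(u_{tj})\,e_{tj}.$$

The pairs $(\xi_t,\zeta_t)$ are independent over $t$. Since $\sum_j|\lambda_{tj}|\le\delta$, we have

$$|\xi_t|\le r_t,\qquad \mathbb E\zeta_t=0,\qquad \mathbb E|\zeta_t|^2\le\frac{10\delta^2}{r_t^2},\qquad \mathbb E[\varphi(\xi_t)\zeta_t]=D_t\,\mathbb E\nabla\varphi(\xi_t)\tag{6}$$

for every $\varphi\in C^1(\mathbb R^d)$.

**Step 2 (Interpolation):** Let $g$ be a smooth function of the path with bounded first and second derivatives, and let $\nabla_k$ be the gradient in $x_k$. Put $w_{tt}=\frac12$ and $w_{tk}=1$ for $t<k$. Then

$$\begin{aligned}\frac{d}{d\theta}\mathbb Eg(S^\theta+\xi)&\overset{\rm(i)}=\frac12\sum_{j,k}\mathbb E\big[(\nabla_k^\top D_{j\wedge k}\nabla_j\,g)(S^\theta+\xi)\big]\\&\overset{\rm(ii)}=\sum_{t\le k}w_{tk}\,\mathbb E\big[(\nabla_k^\top D_t\nabla_t\,g)(S^\theta+\xi)\big]\\&\overset{\rm(iii)}=\sum_{t\le k}w_{tk}\,\mathbb E\big[\zeta_t^\top\nabla_kg(S^\theta+\xi)\big],\end{aligned}\tag{7}$$

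where (i) is Gaussian integration by parts, (ii) is symmetry, and (iii) is (6) applied to each coordinate of $\nabla_kg$.

Let $v_k=\sum_{t\le k}w_{tk}\zeta_t$. It is the average of two consecutive partial sums of the $\zeta_t$. With $r_t\equiv r$, Doob's inequality gives $\mathbb E\|v\|_{\sup}^2\le40n\delta^2/r^2$. By (7), Lemma G.3, and the triangle inequality for the Wasserstein distance,

$$\mathsf W\le2r+\sqrt{40n}\,\delta/r.$$

Optimizing over $r$ proves $\mathsf W^2\le C\sqrt n\,\delta$.

For the other bound, set $r=V^{1/6}\delta^{1/3}$. We will arrange that only about $V/r^2$ times contribute to $v$.

**Step 3 (A Tree of Times):** Let $c_k=\operatorname{tr}(Q_k+Q_k')/2$, so that $0=c_0<c_1<\dots<c_n\le V$. For $i\ge0$, partition $\{0,\dots,n\}$ into *$i$-cells* according to the value of $\lfloor2^ic_k/r^2\rfloor$. Each $i$-cell is an interval and splits into at most two $(i+1)$-cells. For large $i$ all cells are singletons.

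The *level* $l(k)$ is the least $i$ for which $k$ is the first element of its $i$-cell. If $l(k)\ge1$, the *parent* $p(k)<k$ is the first element of the $(l(k)-1)$-cell containing $k$. Thus $l(p(k))<l(k)$. We use three properties.

* **(T1)** At most $2^iV/r^2$ times in $[n]$ have level $i$. Indeed, these times give distinct positive values of $\lfloor2^ic_k/r^2\rfloor$.
* **(T2)** For fixed $i\ge1$, the intervals $[p(k),k]$ with $l(k)=i$ are disjoint, because they lie in distinct $(i-1)$-cells. In particular, each time has at most one child of each level.
* **(T3)** If $l(k)=i\ge1$, then $\mathbb E|S_k^\theta-S_{p(k)}^\theta|^2\le2(c_k-c_{p(k)})\le4r^22^{-i}$.

Choose $r_t=r2^{-l(t)/4}$ for $0\le t\le n$, and set $\xi_0=\zeta_0=0$. For $l(k)=i\ge1$, define the event

$$\mathcal A_k=\{|S^\theta_k-S^\theta_{p(k)}|>r_k\}.$$

By (T3) and Lemma G.2(a),

$$\mathbb P(\mathcal A_k)\le\sqrt2\exp(-2^{i/2}/16)\le C2^{-4i}.\tag{8}$$

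Let $\mathcal B_t$ be the sure event if $l(t)=0$. Otherwise, let $\mathcal B_t$ be the union of $\mathcal A_t$ and all $\mathcal A_k$ with $p(k)=t$. By (T2) and (8), $\mathbb P(\mathcal B_t)\le C2^{-4l(t)}$. Hence (T1) gives

$$\delta^2\sum_{t=1}^n\frac{\mathbb P(\mathcal B_t)^{1/2}}{r_t^2}\le\frac{CV\delta^2}{r^4}\sum_{i\ge0}2^{i}\,2^{-2i}\,2^{i/2}\le Cr^2.\tag{9}$$

**Step 4 (Thresholding):** Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $0$ on $\{|z|\le3\}$, equals $1$ on $\{|z|\ge4\}$, and has $|\nabla\chi|\le2$. For $l(k)\ge1$, put $\psi_k(z)=\chi(z/r_{p(k)})\,z$. Then

$$|\psi_k(z)-z|\le4r_{p(k)},\qquad\|\psi_k'(z)\|_{\rm op}\le9,$$

and both $\psi_k$ and its Jacobian $\psi_k'$ vanish on $\{|z|\le3r_{p(k)}\}$. Define a smooth map on paths recursively by

$$\Psi(x)_k=\begin{cases}x_k,&l(k)=0,\\ \Psi(x)_{p(k)}+\psi_k(x_k-x_{p(k)}),&l(k)\ge1.\end{cases}$$

The ancestors of a time have distinct levels, so $\|\Psi(x)-x\|_{\sup}\le4r\sum_{i\ge0}2^{-i/4}\le26r$. Therefore $X^\theta=\Psi(S^\theta+\xi)$ satisfies

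$$\|X^\theta-S^\theta\|_{\sup}\le27r.\tag{10}$$

Consider $x=S^\theta+\xi$. Outside $\mathcal A_k$, for every possible value of the noise,

$$|x_k-x_{p(k)}|\le2r_k+r_{p(k)}\le3r_{p(k)},$$

so $\psi_k$ and $\psi_k'$ vanish at $x_k-x_{p(k)}$. If $l(t)\ge1$, then $x_t$ enters $\Psi$ only through $\psi_t$ and the $\psi_k$ with $p(k)=t$. It follows that outside $\mathcal B_t$, neither $\Psi(x)$ nor its Jacobian $\Psi'(x)$ changes when $\xi_t$ is replaced by zero.

Now apply (7) to $g=f\circ\Psi$, with $f$ smooth and compactly supported. The event $\mathcal B_t$ is determined by $S^\theta$, so the vector $\mathbf 1_{\mathcal B_t^c}\nabla_kg(S^\theta+\xi)$ is independent of the centered vector $\zeta_t$. We may therefore insert $\mathbf 1_{\mathcal B_t}$ in the last line of (7). The chain rule gives

$$\frac{d}{d\theta}\mathbb Ef(X^\theta)=\mathbb E[f'(X^\theta)\Upsilon^\theta],\tag{11}$$

where

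$$\Upsilon^\theta=\Psi'(S^\theta+\xi)\,v,\qquad v_k=\sum_{t\le k}w_{tk}\mathbf 1_{\mathcal B_t}\zeta_t.$$

**Step 5 (The Velocity):** Differentiating the recursion for $\Psi$ gives

$$\|\Upsilon^\theta\|_{\sup}\le\|v\|_{\sup}+9\sum_{i\ge1}\max_{k:\,l(k)=i}\mathbf 1_{\mathcal A_k}|v_k-v_{p(k)}|,$$

where an empty maximum is zero. Conditionally on $S^\theta$, the vectors $\mathbf 1_{\mathcal B_t}\zeta_t$ are independent and centered. Doob's inequality, (6), and (9) yield $\mathbb E\|v\|_{\sup}^2\le Cr^2$.

The difference $v_k-v_{p(k)}$ is a combination of these vectors over $t\in[p(k),k]\cap[n]$, with coefficients in $[0,1]$. Hence

$$\begin{aligned}\mathbb E\max_{k:\,l(k)=i}\mathbf 1_{\mathcal A_k}|v_k-v_{p(k)}|^2&\le10\delta^2\sum_{k:\,l(k)=i}\ \sum_{t\in[p(k),k]\cap[n]}\frac{\mathbb P(\mathcal A_k\cap\mathcal B_t)}{r_t^2}\\&\le C2^{-2i}\,\delta^2\sum_{t=1}^n\frac{\mathbb P(\mathcal B_t)^{1/2}}{r_t^2}\le C2^{-2i}r^2.\end{aligned}$$

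The second line uses the Cauchy–Schwarz inequality, (8), (T2), and then (9). By Minkowski's inequality, $\mathbb E\|\Upsilon^\theta\|_{\sup}^2\le Cr^2$ for all $\theta$.

By (11) and Lemma G.3, the laws of $X^0$ and $X^1$ are within Wasserstein distance $Cr$. Together with (10), this gives $\mathsf W^2\le Cr^2=CV^{1/3}\delta^{2/3}$. □

# C Proof of Theorem 2.2

By Lemma G.2(c), we may assume that all $\Sigma_t,\Sigma_t'$ are positive definite.

**Step 1 (Minimax Reduction):** The covariance matrices of couplings form a compact convex set, and $\mathbb E|S_k-S_k'|^2$ is linear on it. By the minimax theorem,

$$\mathsf w^2=\max_\mu\ \min_{\text{couplings}}\ \sum_k\mu_k\mathbb E|S_k-S_k'|^2,$$

where $\mu$ ranges over probability vectors on $[n]$. The inner minimum is continuous in $\mu$, so it suffices to bound it when all $\mu_k>0$.

Fix such a $\mu$. Equip the path space with the inner product $\langle x,y\rangle=\sum_k\mu_kx_k^\top y_k$ and its norm $\|\cdot\|$. Adjoints refer to this inner product. For $s\in[n+1]$ and $v\in\mathbb R^d$, define the step path $(J_sv)_k=v\mathbf 1_{\{k\ge s\}}$. Thus $J_{n+1}=0$. The covariance operators of $S$ and $S'$ are

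$$K=\sum_sJ_s\Sigma_sJ_s^*,\qquad K'=\sum_sJ_s\Sigma_s'J_s^*.$$

The positive definite operator $A=K^{-1/2}(K^{1/2}K'K^{1/2})^{1/2}K^{-1/2}$ satisfies $AKA=K'$. So $(S,AS)$ is a coupling, with cost $\mathcal E=\operatorname{tr}[({\rm Id}-A)^2K]$. Put

$$H=({\rm Id}-A)({\rm Id}+A)^{-1}.$$

This is a self-adjoint contraction that commutes with $A$. Consequently,

$$\operatorname{tr}[H(K-K')]=\operatorname{tr}[H({\rm Id}-A^2)K]=\mathcal E,$$

$$\operatorname{tr}[H^2(K+K')]=\operatorname{tr}[H^2({\rm Id}+A^2)K]\le\operatorname{tr}[H^2({\rm Id}+A)^2K]=\mathcal E.$$

In terms of the $d\times d$ matrices $F_s=J_s^*HJ_s$ and $G_s=J_s^*H^2J_s$, these relations read

$$\mathcal E=\sum_s\operatorname{tr}[(\Sigma_s-\Sigma_s')F_s],\qquad\sum_s\operatorname{tr}[(\Sigma_s+\Sigma_s')G_s]\le\mathcal E.\tag{12}$$

We will construct symmetric matrices $\tilde F_s$ with $\tilde F_{n+1}=0$ such that

$$-\tfrac12G_s\preceq F_s-\tilde F_s\preceq\tfrac12G_s,\qquad\sum_{s=1}^n\|\tilde F_s-\tilde F_{s+1}\|_F\le17\sqrt d.\tag{13}$$

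Given these, (12) and summation by parts yield

$$\mathcal E\le\tfrac12\mathcal E+\sum_{s=1}^n\operatorname{tr}[D_s(\tilde F_s-\tilde F_{s+1})]\le\tfrac12\mathcal E+17\sqrt d\,\max_s\|D_s\|_F.$$

The theorem then follows, since $\mathsf w$ is attained by a Gaussian coupling by Lemma G.2(b).

**Step 2 (Matrix Bandwidths):** For $s\in[n+1]$, define a positive semidefinite matrix $\Lambda_s$ by

$$v^\top\Lambda_sv=\min\big\{\|y\|^2+\|H(J_sv+y)\|^2:\ y_k=0\text{ for all }k\ge s\big\}.$$

Taking $y=0$ gives $\Lambda_s\preceq G_s$. The inequality $\|HJ_sv\|\le\|H(J_sv+y)\|+\|y\|$ gives $G_s\preceq2\Lambda_s$.

If $y$ is admissible for $s$, then $y'=y+(J_s-J_{s+1})v$ is admissible for $s+1$. It satisfies $J_{s+1}v+y'=J_sv+y$ and $\|y'\|^2=\|y\|^2+\mu_s|v|^2$. Therefore $\Lambda_{s+1}\preceq\Lambda_s+\mu_s{\rm Id}$.

Set $\ell_s=\Lambda_s/50$ for $s\in[n+1]$ and $B_s=\ell_s+\mu_s{\rm Id}$ for $s\in[n]$. Then

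$$50\,\ell_s\preceq G_s\preceq100\,\ell_s,\qquad\ell_{s+1}+\tfrac12\mu_s{\rm Id}\preceq B_s.\tag{14}$$

**Step 3 (A Stable Filter):** Define a linear operator $\mathcal F:x\mapsto\hat x$ on paths by $\hat x_0=0$ and

$$B_k\hat x_k=\ell_k\hat x_{k-1}+\mu_kx_k.$$

Take the Euclidean inner product of this recursion with $\hat x_k$, and bound each product on the right by the average of the two corresponding squares. This gives

$$\hat x_k^\top B_k\hat x_k\le\hat x_{k-1}^\top\ell_k\hat x_{k-1}+\mu_k|x_k|^2.$$

By (14) these inequalities telescope. Every solution of the recursion on $k\ge s$, with any initial value $\hat x_{s-1}$, satisfies

$$\tfrac12\sum_{k\ge s}\mu_k|\hat x_k|^2\le\hat x_{s-1}^\top\ell_s\hat x_{s-1}+\sum_{k\ge s}\mu_k|x_k|^2.\tag{15}$$

We draw three conclusions. First, taking $s=1$ gives $\|\mathcal F\|_{\rm op}^2\le2$.

Second, let $e=J_sv-\mathcal FJ_sv$. This path vanishes before time $s$. From time $s$ onward, it agrees with the solution with zero input and initial value $v$. By (15) and (14),

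$$\|e\|^2\le2v^\top\ell_sv\le\tfrac1{25}\|HJ_sv\|^2.\tag{16}$$

Third, let $\hat x=\mathcal F(J_s-J_{s+1})v$. This path vanishes before time $s$, equals $\mu_sB_s^{-1}v$ at time $s$, and has zero input afterward. Applying (15) from time $s+1$, and then (14), gives

$$\|\hat x\|^2\le\mu_s|\hat x_s|^2+2\hat x_s^\top\ell_{s+1}\hat x_s\le2\hat x_s^\top B_s\hat x_s=2\mu_s^2\,v^\top B_s^{-1}v.\tag{17}$$

Now define

$$U_s=\mathcal F^*H\mathcal FJ_s,\qquad\tilde F_s=J_s^*U_s.$$

Then $v^\top\tilde F_sv=\langle J_sv-e,H(J_sv-e)\rangle$. By (16),

$$|v^\top(F_s-\tilde F_s)v|\le2\|HJ_sv\|\,\|e\|+\|e\|^2\le\tfrac{11}{25}\,v^\top G_sv.$$

This proves the first part of (13).

**Step 4 (Total Variation):** By (16) and (14),

$$\|U_sv\|^2\le2\big(\|HJ_sv\|+\|e\|\big)^2\le3v^\top G_sv\le300\,v^\top\ell_sv.$$

Since $\ell_s$ and $\ell_{s+1}$ are both dominated by $B_s$, this and (17) give

$$\|(U_s+U_{s+1})B_s^{-1/2}\|_{\rm HS}\le2\sqrt{300d},\qquad\|(U_s-U_{s+1})B_s^{1/2}\|_{\rm HS}\le2\mu_s\sqrt d.\tag{18}$$

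Here, for a linear map $U$ from $\mathbb R^d$ to paths, we write $(Uv)_k=U(k)v$. Its Hilbert–Schmidt norm is given by $\|U\|_{\rm HS}^2=\sum_k\mu_k\|U(k)\|_F^2$.

Let $m_k=\max_s\|U_s(k)\|_F$. Since $U_{n+1}=0$, telescoping gives

$$\begin{aligned}m_k^2&\le\sum_{s=1}^n\Big|\|U_s(k)\|_F^2-\|U_{s+1}(k)\|_F^2\Big|\\&\le\sum_{s=1}^n\|(U_s+U_{s+1})(k)B_s^{-1/2}\|_F\,\|(U_s-U_{s+1})(k)B_s^{1/2}\|_F.\end{aligned}$$

Multiply by $\mu_k$ and sum over $k$. The Cauchy–Schwarz inequality and (18) give

$$\sum_k\mu_km_k^2\le4\sqrt{300}\,d\sum_s\mu_s\le70d.$$

Finally, $(J_s-J_{s+1})^*x=\mu_sx_s$, and $\mathcal F^*H\mathcal F$ is self-adjoint. Therefore

$$\tilde F_s-\tilde F_{s+1}=\mu_s\big(U_s(s)+U_{s+1}(s)^\top\big).$$

It follows that

$$\sum_s\|\tilde F_s-\tilde F_{s+1}\|_F\le2\sum_s\mu_sm_s\le2\sqrt{70d}\le17\sqrt d,$$

which completes the proof of (13). □

# D Proof of Theorem 2.3

If $N<3$, let $\Sigma_1$ have trace $\delta$ and let all other covariances of both walks vanish. Then $\mathsf w^2=\delta\ge\delta\sqrt N/20$. From now on $N\ge3$. Then $m=\lfloor N/3\rfloor$ satisfies $m\ge N/6$, $m+1\le d$, and $2m\le n$.

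**Step 1 (The Covariances):** Choose orthonormal vectors $e_0,\dots,e_m$, and put

$$b^2=\frac{\delta}{16\sqrt m},\qquad a=4\sqrt m\,b,\qquad v_j^\pm=ae_0\pm be_j.$$

For $j\in[m]$, set

$$\Sigma_{2j-1}=\Sigma_{2j}'=v_j^+(v_j^+)^\top,\qquad\Sigma_{2j}=\Sigma_{2j-1}'=v_j^-(v_j^-)^\top.$$

All later covariances are zero. Then $D_{2j}=0$, and

$$D_{2j-1}=2ab\,(e_0e_j^\top+e_je_0^\top)$$

has trace norm $4ab=\delta$. Also,

$$\operatorname{tr}Q_n=\operatorname{tr}Q_n'=2m(16m+1)b^2\le3m^{3/2}\delta\le N^{3/2}\delta\le V.$$

Thus (2) holds.

**Step 2 (The Statistic):** Define

$$L_j(x)=\frac{e_0^\top(2x_{2j-1}-x_{2j-2}-x_{2j})}{8\sqrt m}+\frac{e_j^\top x_{2m}}2,\qquad\Phi(x)=\Big(\sum_{j=1}^mL_j(x)^2\Big)^{1/2}.$$

Viewed as a vector indexed by $j$, each of the two summands in $L_j(x)$ has norm at most $\|x\|_{\sup}/2$. Hence $\Phi\le\|\cdot\|_{\sup}$. The same argument with Minkowski's inequality shows that every random path $X$ satisfies

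$$\mathbb E\Phi(X)^2\le\max_k\mathbb E|X_k|^2.\tag{19}$$

Write the steps of $S$ as $g_{2j-1}v_j^+$ and $g_{2j}v_j^-$, with independent standard normal $g_t$. Both summands in $L_j(S)$ equal $b(g_{2j-1}-g_{2j})/2$. Therefore $\Phi(S)^2\sim2b^2\chi_m^2$, as claimed. Passing to $S'$ changes the sign of the second summand only, so $\Phi(S')=0$ almost surely.

Under any coupling, it follows that $\Phi(S-S')=\Phi(S)$. By (19),

$$\mathsf w^2\ge2mb^2=\frac{\delta\sqrt m}8\ge\frac{\delta\sqrt N}{20}.$$

□

# E Proof of Theorem 2.5

Adding a positive multiple of ${\rm Id}$ does not increase a condition number. By Lemma G.2(c), we may therefore assume that every $\Sigma_t'$ is positive definite. We append steps with covariance ${\rm Id}$ to both walks until their length is $\bar n=2^L$, where $L\le\log_2(2n)$.

For an interval $I$ of times, let $x_I$ be the increment of a path $x$ over $I$. Put $A_I=\sum_{t\in I}\Sigma_t$ and define $A_I'$ likewise, so that $\|A_I-A_I'\|_{\rm tr}\le2\delta$. For nonempty $I$, the condition number of $A_I$ is at most $\kappa$. Writing $BA_I^{-1}=A_I^{1/2}(A_I^{-1/2}BA_I^{-1/2})A_I^{-1/2}$ shows that

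$$\|BA_I^{-1}\|_{\rm op}\le\sqrt\kappa\qquad\text{whenever }0\preceq B\preceq A_I.\tag{20}$$

**Step 1 (Dyadic Coordinates):** For a dyadic interval $I$ with left and right halves $I_0,I_1$, put $R_i=A_{I_i}A_I^{-1}$ and

$$z_I(x)=x_{I_0}-R_0x_I=R_1x_{I_0}-R_0x_{I_1}.$$

For $i=0,1$ we have

$$A_{I_i}^{-1}x_{I_i}=A_I^{-1}x_I+(-1)^iA_{I_i}^{-1}z_I(x).$$

Iterate this identity down to the singleton $\{t\}$, multiply by $\Sigma_t$, and sum over $t\le k$. We obtain

$$x_k=Q_kQ_{\bar n}^{-1}x_{\bar n}+\sum_{I\ni k}\Gamma_{k,I}\,z_I(x),\qquad\Gamma_{k,I}=\begin{cases}A_{I_0\cap[k]}A_{I_0}^{-1},&k\in I_0,\\A_{I_1\setminus[k]}A_{I_1}^{-1},&k\in I_1.\end{cases}\tag{21}$$

The sum has $L$ terms. By (20), every matrix coefficient in (21) has operator norm at most $\sqrt\kappa$.

**Step 2 (One Split):** Fix $I$ and abbreviate $A=A_I$, $A'=A_I'$, and $\lambda=\lambda_{\max}(A)$. Define the regression residuals

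$$Z_I=S_{I_0}-\mathbb E[S_{I_0}\mid S_I],\qquad Z_I'=S_{I_0}'-\mathbb E[S_{I_0}'\mid S_I'].$$

Then $z_I(S)=Z_I$ and $z_I(S')=Z_I'+\hat z_I$, where $\hat z_I=\mathbb E[z_I(S')\mid S_I']$. Let

$$P=\operatorname{Cov}z_I(S),\qquad P'=\operatorname{Cov}z_I(S'),\qquad M=\operatorname{Cov}(z_I(S'),S_I').$$

With $\Delta_i=A_{I_i}'-A_{I_i}$, we have

$$P'-P=R_1\Delta_0R_1^\top+R_0\Delta_1R_0^\top,\qquad M=R_1\Delta_0-R_0\Delta_1.$$

By (20), $\|P'-P\|_{\rm tr}\le4\kappa\delta$ and $\|M\|_{\rm tr}\le4\sqrt\kappa\,\delta$.

Put $X=M(A')^{-1/2}$, so that $\operatorname{Cov}\hat z_I=XX^\top$. Since $P\preceq A_{I_0}\preceq\lambda\,{\rm Id}$, we have

$$XX^\top\preceq P'\preceq\lambda\,{\rm Id}+(P'-P).$$

Let $\sigma_j$ be the singular values of $X$. Taking the trace over the eigenspaces of $XX^\top$ with eigenvalue above $\lambda$ gives $\sum_j(\sigma_j^2-\lambda)_+\le4\kappa\delta$.

Let $X_0$ be $X$ with its singular values replaced by $\min(\sigma_j,\sqrt\lambda)$. The inequality $\sigma^2\le\sigma\min(\sigma,\sqrt\lambda)+(\sigma^2-\lambda)_+$ gives

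$$\|X\|_F^2\le\operatorname{tr}(X_0^\top X)+4\kappa\delta.$$

Moreover, $X=[M+X(A^{1/2}-(A')^{1/2})]A^{-1/2}$ and $\|A^{-1/2}X_0^\top\|_{\rm op}\le\sqrt\kappa$. By Lemma G.1,

$$\operatorname{tr}(X_0^\top X)\le\sqrt\kappa\,\big(\|M\|_{\rm tr}+\sqrt{2\delta}\,\|X\|_F\big)\le5\kappa\delta+\tfrac12\|X\|_F^2.$$

Combining the last two displays, and using $\operatorname{Cov}Z_I'=P'-XX^\top$, we conclude that

$$\mathbb E|\hat z_I|^2=\|X\|_F^2\le18\kappa\delta,\qquad\|\operatorname{Cov}Z_I'-\operatorname{Cov}Z_I\|_{\rm tr}\le22\kappa\delta.$$

**Step 3 (The Coupling):** The residuals of one dyadic generation are mutually independent. They are also jointly independent of the increments over that generation's intervals, and these increments determine the endpoint and all coarser residuals. Thus $S_{\bar n}$ and the $Z_I$ are independent, and they determine $S$. The same holds for $S_{\bar n}'$ and the $Z_I'$.

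Couple the corresponding pairs independently, using Lemma G.1. Then $\mathbb E|S_{\bar n}-S_{\bar n}'|^2\le\delta$, and

$$\big(\mathbb E|z_I(S-S')|^2\big)^{1/2}\le\sqrt{22\kappa\delta}+\sqrt{18\kappa\delta}\le9\sqrt{\kappa\delta}.$$

Applying (21) to $S-S'$ gives

$$\big(\mathbb E|S_k-S_k'|^2\big)^{1/2}\le\sqrt{\kappa\delta}+9L\kappa\sqrt\delta\le10\kappa\sqrt\delta\,\log_2(2n).$$

This is the bound on $\mathsf w$. The bound on $\mathsf W$ follows from (3). □

# F Proof of Theorem 3.1

**Step 1 (Sufficiency):** Suppose that two deterministic cumulative covariances satisfy $\mathsf W^2<n\nu_n\tau_n^2/4$. By (4) and Markov's inequality, a suitable coupling gives

$$\mathbb P\big(n^{-1/2}\Phi_n(S)>a_{\alpha-\nu_n}(Q')+\tau_n/2\big)\le\alpha-\nu_n+\mathbb P\big(\|S-S'\|_{\sup}>\sqrt n\,\tau_n/2\big)\le\alpha.$$

Hence

$$a_\alpha(Q)\le a_{\alpha-\nu_n}(Q')+\tau_n/2.\tag{22}$$

Fix $\eta>0$. By Assumption 1, there is a constant $M$ such that, with probability at least $1-\eta$, the pair $(Q_P,\hat Q)$ satisfies (2) with $\delta=Mn\Theta_n^2\epsilon_n$ and $V=(1+M)n\Theta_n^2$. On this event, Theorems 2.1, 2.2, and 2.5 and inequality (3) give $\mathsf W^2\le C(1+M)n\omega_n^2$. Thus (22) holds on this event for all large $n$, uniformly in $P$. Consequently,

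$$\mathbb P_P(\text{reject})\le\eta+\mathbb P_P\big(n^{-1/2}\Phi_n(\hat S)>a_\alpha(Q_P)+\tau_n/2\big)\le\eta+\alpha+o(1).$$

The last bound is uniform in $P$, by (4) and part 3 of Assumption 1. Letting $\eta\to0$ proves (a).

**Step 2 (Necessity):** Apply Theorem 2.3 with $V=n\Theta_n^2$ and $\delta=\epsilon_nV$. Then $N=\min\{d,n,\epsilon_n^{-2/3}\}\to\infty$. Take $\hat S=S$, $Q_P=Q$, $\hat Q=Q'$, and $\Phi_n=\Phi$. Assumption 1 holds, and $a_{\alpha-\nu_n}(\hat Q)=0$.

The hypothesis on $\tau_n$ says that $n\tau_n^2\le\delta\sqrt N/25$. Since $\mathbb E\Phi(S)^2\ge\delta\sqrt N/20$, the rejection probability is at least $\mathbb P(\chi_m^2>4m/5)$, which tends to one. □

# G Auxiliary Lemmas

The first lemma is the inequality of Powers and Størmer [PS70].

**Lemma G.1.** *For positive semidefinite matrices $A,B$, we have $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_{\rm tr}$. Hence, for a standard normal vector $g$, the pair $(A^{1/2}g,B^{1/2}g)$ couples $\mathcal N(0,A)$ and $\mathcal N(0,B)$ with mean squared distance at most $\|A-B\|_{\rm tr}$.*

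The second lemma collects standard Gaussian facts.

**Lemma G.2.** *(a) If $Z$ is a centered Gaussian vector with $\mathbb E|Z|^2\le w^2$, where $w>0$, then $\mathbb E\exp(|Z|^2/(4w^2))\le\sqrt2$.*

*(b) The infimum defining $\mathsf w$ is attained by a jointly Gaussian coupling, and (3) holds.*

*(c) Let $\mathsf w_\eta$ be the value of $\mathsf w$ after adding $\eta\,{\rm Id}$ to every $\Sigma_t$ and $\Sigma_t'$, which leaves each $D_k$ unchanged. Then $\mathsf w\le\liminf_{\eta\downarrow0}\mathsf w_\eta$.*

*Proof of Lemma G.2*: For (a), let $\lambda_j$ be the eigenvalues of $\operatorname{Cov}Z$. The expectation equals

$$\prod_j\Big(1-\frac{\lambda_j}{2w^2}\Big)^{-1/2}\le\Big(1-\sum_j\frac{\lambda_j}{2w^2}\Big)^{-1/2}\le\sqrt2.$$

For (b), the quantities $\mathbb E|S_k-S_k'|^2$ depend only on the joint covariance matrix. The positive semidefinite matrices with the prescribed diagonal blocks form a compact set, and each is realized by a Gaussian coupling. This proves attainment. For an optimal Gaussian coupling, (a) and Jensen's inequality give

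$$\mathbb E\max_k|S_k-S_k'|^2\le4\mathsf w^2\log(\sqrt2\,n).$$

The other inequality in (3) is immediate.

For (c), take a convergent subsequence of the optimal joint covariance matrices, along values of $\eta$ realizing the lower limit. □

The last lemma is a standard consequence of the superposition principle.

**Lemma G.3.** *Let $(X^\theta,\Upsilon^\theta)_{\theta\in[0,1]}$ be jointly measurable random paths, with $\theta\mapsto X^\theta$ continuous and $\mathbb E\|\Upsilon^\theta\|_{\sup}^2\le M^2$. Suppose that*

$$\frac{d}{d\theta}\mathbb Ef(X^\theta)=\mathbb E[f'(X^\theta)\Upsilon^\theta]$$

*on $(0,1)$ for every smooth compactly supported $f$. Then the laws of $X^0$ and $X^1$ have a coupling with $\mathbb E\|X^1-X^0\|_{\sup}^2\le M^2$.*

*Proof of Lemma G.3*: Let $\pi_\theta$ be the law of $X^\theta$, and let $b_\theta(x)$ be a jointly measurable version of $\mathbb E[\Upsilon^\theta\mid X^\theta=x]$. Then $\pi_\theta$ is weakly continuous and solves $\partial_\theta\pi_\theta+\operatorname{div}(b_\theta\pi_\theta)=0$ in the sense of distributions. By Jensen's inequality,

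$$\int_0^1\!\!\int\|b_\theta\|_{\sup}^2\,d\pi_\theta\,d\theta\le M^2.$$

Theorem 8.2.1 of [AGS08] applies to any weakly continuous solution of this equation on a Euclidean space whose velocity field is square integrable in this sense. It provides a random absolutely continuous curve $\gamma$ with $\gamma_\theta\sim\pi_\theta$ for every $\theta$, and $\dot\gamma_\theta=b_\theta(\gamma_\theta)$ for almost every $\theta$. Therefore

$$\mathbb E\|\gamma_1-\gamma_0\|_{\sup}^2\le\int_0^1\mathbb E\|b_\theta(\gamma_\theta)\|_{\sup}^2\,d\theta\le M^2.$$

□
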